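# An affine scaling interior Levenberg-Marquardt method solves smooth monotone ℓ₁-penalized KKT systems with Õ(ε^{-2/5}) linear systems in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Karush-Kuhn-Tucker (KKT) systems of smooth monotone variational inequalities with affine equalities and concave inequalities. Given ℓ₁ penalty parameters and a bound on the distance to a solution, an affine scaling interior Levenberg-Marquardt method solves the penalized system to accuracy $\varepsilon$ with $\tilde O((1+M/\varepsilon)^{2/5})$ linear systems. Here $M$ is the scaled Lipschitz constant of the Jacobian of the operator plus the penalty-weighted sum of the smoothness constants of the constraints. The numbers of variables and constraints do not otherwise appear. If the penalty parameters are at least twice a multiplier vector, the output is an $\varepsilon$-KKT point, with infeasibility measured in the penalty-weighted ℓ₁ norm. The exponent $2/5$ is optimal for deterministic methods that use values and Jacobians, even without constraints. As an application, an average of hinge losses is minimized over a ball with $\tilde O(\varepsilon^{-2/5})$ linear systems when the radius and the mean norm of the data are bounded. The best dimension-free exponent previously known to us is $2/3$.

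**Keywords** KKT system, monotone variational inequality, affine scaling, Levenberg-Marquardt method, iteration complexity

## 0 Introduction

Take a $C^1$ map $F:\mathbb R^n\to\mathbb R^n$ and $C^2$ maps $h:\mathbb R^n\to\mathbb R^p$, $c:\mathbb R^n\to\mathbb R^m$. With
$$L(x,y,z)=F(x)+\nabla h(x)y-\nabla c(x)z,$$
the associated KKT system is
$$L(x,y,z)=0,\qquad h(x)=0,\qquad c(x)\ge0,\quad z\ge0,\quad z^Tc(x)=0.\tag{0.1}$$
We treat the monotone case: $F$ is monotone, $h$ is affine and every $c_i$ is concave.

Write $[a]_\pm=\max\{\pm a,0\}$. For penalty parameters $u_i>0$, the ℓ₁-penalized form of (0.1) is
$$L=0,\qquad h=0,\qquad 0\le z\le u,\qquad \Gamma(x,z)=0,\tag{0.2}$$
where
$$\Gamma(x,z)=z^Tc(x)+u^T[c(x)]_-=\max_{0\le z'\le u}c(x)^T(z-z').$$
Every solution of (0.1) with $z\le u$ solves (0.2). If $F=\nabla f$, then (0.2) is the optimality system for minimizing $f+u^T[c]_-$ subject to $h=0$.

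Facchinei, Fischer, Kanzow and Peng [1] recast (0.1) as the minimization of a merit function over $z\ge0$. Wang and Zhu [2] handled this bound by placing the scaling of Coleman and Li [3] inside a Levenberg-Marquardt term, so that a step costs one linear system. Their analysis is asymptotic, and it assumes a compact level set and nondegeneracy. It leaves open how many linear systems such a method needs, and whether the scaling brings any provable gain.

Two lines of work bear on this question. For monotone operators with Lipschitz Jacobian, Monteiro and Svaiter [4] obtained the exponent $2/3$ in $1/\varepsilon$. This was recently improved to $2/5$ [5–7], which matches the lower bound of [8]. These results count evaluations of $F$ and $F'$. With constraints, a step requires solving a linearized variational inequality.

Interior point methods need only linear systems, but their classical bounds contain a factor or a term of order $\sqrt m$ [9,10]. See [11,12] for work on reducing the number of Newton steps. For convex minimization with piecewise linear terms, higher-order smoothing gives the exponent $4/5$ [13], and ball acceleration gives $2/3$ with no polynomial dependence on the dimensions [14].

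We prove that the exponent $2/5$ is attained for (0.2) **with linear systems alone and with no $\sqrt m$ term**. Under Assumptions A1–A3 below, the count is $(1+M/\varepsilon)^{2/5}$ up to logarithms, where
$$M=R^3L_F+\sum_i u_i\ell_i .$$
Here $R$ bounds the distance to a solution, $L_F$ is the Lipschitz constant of $F'$, and $\ell_i$ bounds the scaled derivatives of $c_i$. We need no Slater point, compact level set, strict complementarity or uniqueness.

The constant $M$ stays bounded as $m$ grows when the penalty is an average, as in empirical risk minimization or in discretizations with a bounded multiplier density. If instead $u_i=\ell_i=1$ for all $i$, then $M\ge m$, and path following can be faster at high accuracy. Our results are worst-case bounds in exact arithmetic. We do not claim local superlinear convergence.

Several ingredients are borrowed. The scaled damping term comes from [2,3], although we add it to the monotone Jacobian instead of the normal equations. Anchored proximal steps with extrapolation are used in [7], and we claim no novelty for $m=0$. Raising individual barrier weights within a total budget is an idea of Mądry [15] for network flows.

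What is new is that the Coleman-Li scaling makes these ingredients compatible. Two errors arise, one from keeping the multipliers interior and one from changing the scaling. With this scaling, both are bounded *in ℓ₁* by the quantity that the step dissipates (Proposition 1.2). No bound on the largest relative change of a multiplier is then needed.

Section 1 states the algorithm. Section 2 proves global convergence and the complexity bound. Section 3 treats strongly monotone problems and the optimality of the exponent. Section 4 gives applications.

## 1 Algorithm

Fix a starting point $(x^0,y^0)$ and a number $R>0$.

**Assumption A1** $F$ is monotone, $h$ is affine, and each $c_i$ is concave.

**Assumption A2** System (0.2) has a solution $(x^*,y^*,z^*)$ with $\|(x^*,y^*)-(x^0,y^0)\|\le R$.

**Assumption A3** On the ball $\|x-x^0\|\le5R$, the Jacobian $F'$ is $L_F$-Lipschitz. On the same ball, for some $\ell_i>0$,
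$$\|\nabla c_i\|\le\ell_i/R,\qquad\|\nabla^2c_i\|\le\ell_i/R^2,\qquad\nabla^2c_i\text{ is }(\ell_i/R^3)\text{-Lipschitz}.$$

The constants $R,L_F,\ell_i$ are known to the algorithm. Let $M>0$ be any number with $M\ge R^3L_F+\sum_iu_i\ell_i$. We rescale by
$$\xi=\frac{(x,y)-(x^0,y^0)}R,\qquad\zeta_i=\frac{z_i}{u_i},\qquad\pi_i=\frac{u_i\ell_i}M,$$
$$G(\xi)=\frac RM\big(F(x)+\nabla h\,y,\,-h(x)\big),\qquad g_i(\xi)=\frac{c_i(x)}{\ell_i}.$$
Then $G$ is monotone, $g_i$ is concave and $\sum_i\pi_i\le1$. On $\|\xi\|\le5$, the maps $G'$ and $\nabla^2g_i$ are 1-Lipschitz, and $\|\nabla g_i\|,\|\nabla^2g_i\|\le1$. The number
$$\Lambda=1+\|G(0)\|+\|G'(0)\|$$
will enter the bounds only through logarithms.

A vector $a\in\mathbb R^{n+p}\times\mathbb R^m$ has first block $a_0$ and further components $a_1,\dots,a_m$. On this space we always use the inner product
$$\langle a,b\rangle=a_0^Tb_0+\sum_i\pi_ia_ib_i$$
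and its norm. For $w=(\xi,\zeta)$ define
$$T_0(w)=G(\xi)-\sum_i\pi_i\zeta_i\nabla g_i(\xi),\qquad T_i(w)=g_i(\xi).$$
In these terms,
$$R\|(L,h)\|=M\|T_0(w)\|,\qquad\Gamma=M\sum_i\pi_i\max\{\zeta_ig_i,\,-(1-\zeta_i)g_i\}.\tag{1.1}$$

**Proposition 1.1** Under A1–A2, $T$ is monotone on $\mathbb R^{n+p}\times[0,1]^m$, and $\langle T'(w)d,d\rangle\ge0$ there for all $d$. If $w^*$ is the rescaled solution of A2, then on this set
$$0\le(G(\xi)-G(\xi^*))^T(\xi-\xi^*)\le\langle T(w),w-w^*\rangle\le T_0(w)^T(\xi-\xi^*)+\Gamma/M.\tag{1.2}$$

**Proof** The quantity $\langle T(w)-T(\bar w),w-\bar w\rangle$ equals $(G(\xi)-G(\bar\xi))^T(\xi-\bar\xi)$ plus
$$\sum_i\pi_i\zeta_i\big[g_i(\xi)+\nabla g_i(\xi)^T(\bar\xi-\xi)-g_i(\bar\xi)\big]$$
plus the same sum with $w$ and $\bar w$ exchanged. Both sums are nonnegative by concavity. Also
$$\langle T'(w)d,d\rangle=d_0^T\Big(G'-\sum_i\pi_i\zeta_i\nabla^2g_i\Big)d_0\ge0.$$
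Since $T_0(w^*)=0$ and $\Gamma(x^*,z^*)=0$, we have $\langle T(w^*),w-w^*\rangle\ge0$. This gives the middle inequality of (1.2). The last one follows from the maximum formula for $\Gamma$. ∎

The method maintains a point $w$ with $\zeta\in(0,1)^m$, a parameter $t>0$, and weights $\alpha_i,\beta_i\ge1$. Define the regularizing map $\psi$ and the affine scaling matrix $D$ by
$$\psi_0=\xi,\qquad\psi_i=\frac{\beta_i}{1-\zeta_i}-\frac{\alpha_i}{\zeta_i},$$
$$v_i=\min\{\zeta_i,1-\zeta_i\},\qquad D=\operatorname{diag}(I,v_1^{-1/2},\dots,v_m^{-1/2}).$$
The residual, the merit function and the total weight are
$$r=tT(w)+\psi(w),\qquad E=\|D^{-1}r\|^2,\qquad B=\sum_i\pi_i(\alpha_i+\beta_i).$$

The following estimates hold for steps of any size inside the interval.

**Proposition 1.2** Let $\zeta_i,\zeta_i^+\in(0,1)$ and $v_i^+=\min\{\zeta_i^+,1-\zeta_i^+\}$. Put
$$s_i=\zeta_i^+-\zeta_i,\quad\phi_i=\psi_i(\zeta_i^+)-\psi_i(\zeta_i),\quad S_i=s_i\phi_i,\quad\theta_i=[1-v_i/v_i^+]_+.$$
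Then:

(a) $s_i^2/v_i\le S_i$;

(b) $v_i|\phi_i-\psi_i'(\zeta_i)s_i|\le S_i$;

(c) $\theta_i|s_i|/v_i\le S_i$ and $\theta_i^2\le S_i$;

(d) $v_i|\phi_i|\le\alpha_i+\beta_i+S_i$.

**Proof** Drop the index. Direct calculation gives
$$S=\frac{\alpha s^2}{\zeta\zeta^+}+\frac{\beta s^2}{(1-\zeta)(1-\zeta^+)},\qquad
\phi-\psi'(\zeta)s=\frac{\beta s^2}{(1-\zeta)^2(1-\zeta^+)}-\frac{\alpha s^2}{\zeta^2\zeta^+}.\tag{1.3}$$
These identities imply (a) and (b).

For (c), assume by symmetry that $v=\zeta$. If $\theta>0$, then $\zeta^+\ge v^+>\zeta$ and $\theta\le s/\zeta^+$. Both claims follow from (1.3).

For (d), note that $|s|/\zeta^+\le1+s^2/(\zeta\zeta^+)$. This is clear for $s\ge0$. For $s<0$ the left side equals $|s|/\zeta+s^2/(\zeta\zeta^+)$. Apply this inequality and its mirror image to $v|\phi|\le\alpha|s|/\zeta^++\beta|s|/(1-\zeta^+)$. ∎

**The trial step.** One iteration increases $t$ to $\tau=(1+\kappa)t$, where $\kappa>0$ is fixed below. Put $\bar r=(1+\kappa)r$. For a damping parameter $\mu\ge1$, form the predictor
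$$\hat w=(\hat\xi,\hat\zeta)=w-\mu^{-1}D^{-2}\bar r.$$
Let $\tilde\zeta$ be the componentwise projection of $\hat\zeta$ onto $[0,1]^m$, and set
$$\tilde w=(\hat\xi,\tilde\zeta),\qquad H=T'(\tilde w),\qquad\hat T(\cdot)=T(\tilde w)+H(\cdot-\tilde w).$$
The affine scaling Levenberg-Marquardt equation is
$$\big[\tau H+\psi'(w)+\mu D^2\big]d=-\big[\tau\hat T(w)+\psi(w)\big].\tag{1.4}$$
It has a unique solution by Proposition 1.1.

We keep the multipliers interior by correcting them one at a time. Set $\xi^+=\xi+d_0$, and let $\zeta_i^+\in(0,1)$ solve
$$\psi_i(\zeta_i^+)-\psi_i(\zeta_i)+\frac\mu{v_i}(\zeta_i^+-\zeta_i)=\Big(\psi_i'(\zeta_i)+\frac\mu{v_i}\Big)d_i.\tag{1.5}$$
The left side increases from $-\infty$ to $+\infty$, so the root exists and is unique. It is a root of a cubic, and we treat its computation as an elementary operation.

With $s=w^+-w$, define
$$S=\langle\psi(w^+)-\psi(w),s\rangle=\|s_0\|^2+\sum_i\pi_iS_i,$$
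$$\delta=\|D(w^+-\hat w)\|,\qquad Q(\mu)=\mu^2\delta^2+\mu S.$$

**Algorithm 1.1**

*Initialization step*

Given $\varepsilon>0$, set
$$\bar t=64\max\{1,M/\varepsilon\},\quad K=\bar t^{\,2/5},\quad\lambda=3\ln(\bar t\Lambda),\quad\eta=\frac1{210\lambda},$$
$$\kappa=\frac\eta K,\quad N=\Big\lceil\frac{2\lambda}\kappa\Big\rceil,\quad q(\mu)=\frac{\mu^4}{64\,\bar t^{\,2}}.$$
Start from $t=\bar t(1+\kappa)^{-N}$, $\xi=0$ and $\alpha_i=\beta_i=1$. Choose $\zeta_i\in(0,1)$ so that $tg_i(0)+\psi_i(\zeta_i)=0$.

*Main step* (for $k=0,\dots,N-1$)

1. Compute $r$, $D$ and the trial step for $\mu=K$. If $Q(K)\le q(K)$, go to step 3.
2. Find $\mu\in(K,\bar t\,]$ with $q(\mu)/2\le Q(\mu)\le q(\mu)$. To do so, try $\bar t$ and then bisect $[K,\bar t\,]$. A midpoint replaces the lower end if $Q>q$, and the upper end if $Q<q/2$.
3. For the chosen trial point compute $\rho=\tau T(w^+)+\psi(w^+)$. With $\theta_i$ as in Proposition 1.2, set
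$$\alpha_i^+=\alpha_i+\zeta_i^+\theta_i[\rho_i]_+,\qquad\beta_i^+=\beta_i+(1-\zeta_i^+)\theta_i[\rho_i]_-.\tag{1.6}$$
4. Replace $(w,t,\alpha,\beta)$ by $(w^+,\tau,\alpha^+,\beta^+)$.

The output is the last iterate, in the original variables.

## 2 Global convergence

Assumptions A1–A3 are in force in this section. The parameters satisfy $\lambda\ge12$, $\kappa\le\eta\le1/2520$, $N\kappa\le3\lambda$ and $\tau\le\bar t$. The first lemma shows that it suffices to control $E$ and $B$.

**Lemma 2.1** If $E\le1/9$ and $B\le3$, then
$$\|\xi\|\le3,\qquad t\|T_0(w)\|\le4,\qquad t\Gamma/M\le4.$$

**Proof** We have $tg_i=r_i-\psi_i$ and $r_i\le(1-\zeta_i)^{-1}+(1-\zeta_i)r_i^2/4$. Since $\beta_i\ge1$,
$$t\zeta_ig_i=\alpha_i+\zeta_i\Big(r_i-\frac{\beta_i}{1-\zeta_i}\Big)\le\alpha_i+\frac{v_ir_i^2}4.$$
Symmetrically, $-t(1-\zeta_i)g_i\le\beta_i+v_ir_i^2/4$. By (1.1), $t\Gamma/M\le B+E/4\le4$.

Insert $tT_0=r_0-\xi$ in (1.2). As $\|\xi^*\|\le1$ and $\|r_0\|\le1/3$,
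$$\|\xi\|^2\le\|\xi\|+\tfrac13(\|\xi\|+1)+4.$$
Hence $\|\xi\|\le3$, and $t\|T_0\|=\|r_0-\xi\|\le4$. ∎

The next lemma is the central estimate.

**Lemma 2.2** Let $E\le1/9$, $B\le3$ and $\mu\ge1$. Suppose that $Q=Q(\mu)\le\min\{\mu^2,q(\mu)\}$. Then the values $E^+,B^+$ that steps 3 and 4 produce from this trial point satisfy
$$E^++\tfrac{15}{16}Q\le(1+3\kappa)E+12\mu\kappa^2,\tag{2.1}$$
$$E^+\le3\mu Q,\tag{2.2}$$
$$B^+\le B+\tfrac54Q.\tag{2.3}$$

**Proof** *The error of the step.* Put $e=\rho+\mu D^2s$. Equations (1.4) and (1.5) give
$$\tau\hat T(w+d)+\psi(w^+)+\mu D^2s=0.$$
Therefore
$$e/\tau=\big[T(w^+)-\hat T(w^+)\big]+H(s-d).\tag{2.4}$$

By (1.5), $(\psi_i'+\mu/v_i)(d_i-s_i)=\phi_i-\psi_i's_i$. Proposition 1.2(b) then yields $|s_i-d_i|\le S_i/\mu$. Since $s_0=d_0$, only the first block of $H(s-d)$ can be nonzero, and
$$\|H(s-d)\|=\Big\|\sum_i\pi_i(s_i-d_i)\nabla g_i(\hat\xi)\Big\|\le S/\mu.$$

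Let $\Delta=\xi^+-\hat\xi$. Lemma 2.1 gives $\|\hat\xi\|\le4$, and $Q\le\mu^2$ gives $\|\Delta\|\le\delta\le1$. So the smoothness bounds apply between $\hat\xi$ and $\xi^+$. The first block of $T(w^+)-\hat T(w^+)$ is
$$\begin{aligned}&\big[G(\xi^+)-G(\hat\xi)-G'(\hat\xi)\Delta\big]-\sum_i\pi_i\zeta_i^+\big[\nabla g_i(\xi^+)-\nabla g_i(\hat\xi)-\nabla^2g_i(\hat\xi)\Delta\big]\\&\qquad-\sum_i\pi_i(\zeta_i^+-\tilde\zeta_i)\nabla^2g_i(\hat\xi)\Delta.\end{aligned}$$
Each of these three terms has norm at most $\delta^2/2$. For the third, use $|\zeta_i^+-\tilde\zeta_i|\le|\zeta_i^+-\hat\zeta_i|$, which implies
$$\|\Delta\|^2+\Big(\sum_i\pi_i|\zeta_i^+-\tilde\zeta_i|\Big)^2\le\delta^2.$$
Every remaining component of $T(w^+)-\hat T(w^+)$ has absolute value at most $\delta^2/2$. Thus (2.4) gives $\|e\|\le\tau(2\delta^2+S/\mu)\le2\bar tQ/\mu^2$. Since $Q\le q(\mu)$,
$$\|D^{-1}e\|^2\le\|e\|^2\le Q/16.\tag{2.5}$$

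*The decrease of the residual.* We have $\tau T(w^+)=\rho-\psi(w^+)$ and $\tau T(w)=\bar r-(1+\kappa)\psi(w)$. Monotonicity of $T$ gives
$$\langle\rho-\bar r,s\rangle\ge S-\kappa\langle\psi(w),s\rangle.$$
If $s_i\ge0$, then $\psi_is_i\le\beta_is_i/(1-\zeta_i)\le\sqrt{\beta_iS_i}$ by (1.3). If $s_i<0$, then likewise $\psi_is_i\le\sqrt{\alpha_iS_i}$. By the Cauchy-Schwarz inequality,
$$\langle\psi(w),s\rangle\le\sqrt{(\|\xi\|^2+B)S}\le\sqrt{12S}.$$
It follows that
$$2\mu\langle\rho-\bar r,s\rangle\ge\mu S-12\mu\kappa^2.\tag{2.6}$$

Now $D^{-1}e=D^{-1}\rho+\mu Ds$ and $\mu\delta=\|D^{-1}\bar r+\mu Ds\|$. Expanding the squares,
$$\|D^{-1}e\|^2-\mu^2\delta^2=\|D^{-1}\rho\|^2-(1+\kappa)^2E+2\mu\langle\rho-\bar r,s\rangle.$$
Together with (2.5) and (2.6), this shows
$$\|D^{-1}\rho\|^2+\tfrac{15}{16}Q\le(1+3\kappa)E+12\mu\kappa^2.\tag{2.7}$$
Proposition 1.2(a) gives $\|Ds\|^2\le S$, so we also have
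$$\|D^{-1}\rho\|^2\le2\|e\|^2+2\mu^2S\le3\mu Q.\tag{2.8}$$

*The change of scaling.* By (1.6), the new residual is $r_0^+=\rho_0$, $r_i^+=(1-\theta_i)\rho_i$. Since $v_i^+(1-\theta_i)^2\le v_i$, we get $E^+\le\|D^{-1}\rho\|^2$. Hence (2.7) and (2.8) prove (2.1) and (2.2).

Finally, $|\rho_i|\le\mu|s_i|/v_i+|e_i|$. Proposition 1.2(c) and (2.5) give
$$B^+-B\le\sum_i\pi_i\theta_i|\rho_i|\le\mu S+\sqrt S\,\|e\|\le\tfrac54Q.\qquad∎$$

We next show that the algorithm is well defined and that the search for $\mu$ is short.

**Lemma 2.3** If $E\le1/9$ and $B\le3$, then step 2 ends after $O(\lambda)$ trials. The implied constant is absolute.

**Proof** *The upper end of the interval.* The function $Q$ is continuous on $[1,\infty)$. As $\mu\to\infty$, (1.4) and (1.5) give $d=O(1/\mu)$ and $s=O(1/\mu)$, so $Q$ stays bounded.

Suppose $Q(\mu)=\mu$ for some $\mu\ge\bar t$. Since $\bar t\ge64$, we have $\mu\le\min\{\mu^2,q(\mu)\}$. Then (2.1) gives $\frac{15}{16}\mu\le1+12\mu\kappa^2$, which is false. By continuity, $Q(\bar t)<\bar t\le q(\bar t)$.

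Thus either $\bar t$ is accepted, or the bisection maintains an interval $[\mu,\mu^\circ]$ with
$$Q(\mu)>q(\mu),\qquad Q(\mu^\circ)<q(\mu^\circ)/2.\tag{2.9}$$
We bound its length from below. Let $P$ denote a quantity, changing from line to line, that is at most $C(\bar t\Lambda)^C$ for an absolute constant $C$.

*Dependence of $d_0$ on $\mu$.* Put
$$\nu_i=\psi_i'+\mu/v_i,\qquad n_i=\nabla g_i(\hat\xi),\qquad W=G'(\hat\xi)-\sum_i\pi_i\tilde\zeta_i\nabla^2g_i(\hat\xi),$$
$$o_i=g_i(\hat\xi)+n_i^T(\xi-\hat\xi)-g_i(\xi),\qquad a_i=(\kappa\psi_i-\bar r_i-\tau o_i)/\nu_i.$$
Row $i$ of (1.4) reads
$$\nu_id_i=\kappa\psi_i-\bar r_i-\tau(o_i+n_i^Td_0).\tag{2.10}$$
Eliminating the $d_i$ leaves
$$\Big[\tau W+(1+\mu)I+\tau^2\sum_i\frac{\pi_i}{\nu_i}n_in_i^T\Big]d_0=-\xi-\tau G(\hat\xi)-\tau W(\xi-\hat\xi)+\tau\sum_i\pi_i(\zeta_i+a_i)n_i.\tag{2.11}$$

Regard these quantities as functions of $\mu\in[K,\bar t\,]$. The point $\hat\xi$ is 1-Lipschitz and stays in the ball of radius 4. The number $\tilde\zeta_i$ is $v_i|\bar r_i|$-Lipschitz. Moreover,
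$$|\psi_i|\le\psi_i'\le\nu_i,\qquad\Big|\frac{d}{d\mu}\nu_i^{-1}\Big|\le\nu_i^{-1}\le v_i.$$
So both $|a_i|$ and the Lipschitz constant of $a_i$ are at most $P(1+v_i|\bar r_i|)$.

Since $\sum_i\pi_iv_i|\bar r_i|\le\|D^{-1}\bar r\|\le1$, the matrix and the right side of (2.11) are bounded by $P$ and are $P$-Lipschitz. The symmetric part of the matrix is at least $I$, so its inverse has norm at most 1. Hence $d_0$ is bounded by $P$ and is $P$-Lipschitz. By (2.10), $\nu_id_i$ is $P$-Lipschitz, uniformly in $i$.

*Dependence of $Q$ on $\mu$.* Mark quantities at $\mu^\circ$ by $\circ$, and put $\chi=\mu^\circ-\mu$. By (2.9), $\|Ds^\circ\|^2\le S^\circ\le P$. Subtracting the two instances of (1.5) gives
$$(\phi_i-\phi_i^\circ)+\frac\mu{v_i}(s_i-s_i^\circ)=\omega_i,\qquad|\omega_i|\le\chi\Big(P+\frac{|s_i^\circ|}{v_i}\Big).$$
The two terms on the left have the same sign. Hence $|\phi_i-\phi_i^\circ|\le|\omega_i|$ and $|s_i-s_i^\circ|\le v_i|\omega_i|$.

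Since $\sum_i\pi_iv_i\omega_i^2\le P\chi^2$, we obtain $\|D(s-s^\circ)\|\le P\chi$ and $\|Ds\|\le P$. Thus $\|s_0\|^2$ and $\mu^2\delta^2=\|D^{-1}\bar r+\mu Ds\|^2$ differ from their values at $\mu^\circ$ by at most $P\chi$. By Proposition 1.2(d),
$$|S_i-S_i^\circ|\le|s_i||\omega_i|+v_i|\phi_i^\circ||\omega_i|\le|s_i||\omega_i|+\chi\big[P(\alpha_i+\beta_i+S_i^\circ)+S_i^\circ\big].$$
Sum with the weights $\pi_i$, using $\sum_i\pi_i|s_i||\omega_i|\le\|Ds\|(\sum_i\pi_iv_i\omega_i^2)^{1/2}$. The result is $|Q(\mu)-Q(\mu^\circ)|\le P\chi$.

Now (2.9) gives
$$\frac1{128\,\bar t^{\,2}}\le\frac{q(\mu)}2<Q(\mu)-Q(\mu^\circ)+\frac{q(\mu^\circ)-q(\mu)}2\le P\chi.$$
So $\chi\ge1/P$, and only $O(\ln(\bar t\Lambda))$ halvings are possible. ∎

We can now prove the two main theorems. The first concerns the penalized system and the second the original one.

**Theorem 2.1** Under A1–A3, Algorithm 1.1 is well defined and its iterates satisfy $0<z<u$. Its output satisfies $\|(x,y)-(x^*,y^*)\|\le4R$ and
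$$R\,\|(L(x,y,z),h(x))\|\le\varepsilon/16,\qquad\Gamma(x,z)\le\varepsilon/16.\tag{2.12}$$
The number of linear systems (2.11) that it solves, and the number of evaluations of the data and their derivatives, are at most
$$C\,(1+M/\varepsilon)^{2/5}\,\ln^3\!\big(\Lambda(2+M/\varepsilon)\big),\tag{2.13}$$
where $C$ is an absolute constant.

**Proof** We show by induction that $E_k\le144\eta^2$ and $B_k\le3$ for $0\le k\le N$. Note that $144\eta^2\le1/9$.

Initially $B_0\le2$ and $r_i=0$ for $i\ge1$. Also $(1+\kappa)^N\ge e^{N\kappa/2}\ge e^\lambda$. Since $\bar t\Lambda\ge64$,
$$\sqrt{E_0}\le\bar t\Lambda e^{-\lambda}=(\bar t\Lambda)^{-2}\le12\eta.$$

Assume the claim up to an index $k<N$. By Lemma 2.3, iteration $k$ finds a parameter $\mu_k\in[K,\bar t\,]$. It satisfies $Q_k\le q(\mu_k)\le\mu_k^2$, so Lemma 2.2 applies. We will use $3\kappa E_k\le432\eta^2\kappa\le12\eta\kappa$.

*Case $\mu_k=K$.* Here $12\mu_k\kappa^2=12\eta\kappa$, and (2.1) gives
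$$E_{k+1}+Q_k/2\le E_k+24\eta\kappa.\tag{2.14}$$
By (2.2), $Q_k/2\ge E_{k+1}/(6K)$. Therefore
$$\Big(1+\frac1{6K}\Big)E_{k+1}\le144\eta^2+\frac{24\eta^2}K=144\eta^2\Big(1+\frac1{6K}\Big).$$

*Case $\mu_k>K$.* Since $\bar t^{\,2}=K^5$ and $\eta\le1/64$,
$$Q_k\ge\frac{\mu_k^4}{128K^5}\ge\frac{\mu_k}{128K^2}=\frac{\mu_k\kappa^2}{128\eta^2}\ge32\mu_k\kappa^2\ge32\eta\kappa.$$
So $12\mu_k\kappa^2\le\frac38Q_k$, and (2.1) gives $E_{k+1}+Q_k/2\le E_k+12\eta\kappa$. This implies both (2.14) and $E_{k+1}\le E_k$.

In both cases $E_{k+1}\le144\eta^2$. Summing (2.14) and using $N\kappa\le3\lambda$,
$$\sum_{j\le k}Q_j\le288\eta^2+144\eta\lambda\le146\eta\lambda<\frac45.$$
By (2.3), $B_{k+1}\le3$. This completes the induction.

At $k=N$ we have $t=\bar t\ge64M/\varepsilon$. Lemma 2.1 and (1.1) give the stated bounds on the output. There are $N\le3\lambda/\kappa=630\lambda^2K$ iterations, each with $O(\lambda)$ trials. This proves (2.13). ∎

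**Theorem 2.2** Assume A1 and A3. Suppose that (0.1) has a solution with $\|(x^*,y^*)-(x^0,y^0)\|\le R$ and $z^*\le u/2$. Then, within the bound (2.13), Algorithm 1.1 returns a point with $z>0$ and
$$R\,\|(L(x,y,z),h(x))\|+u^T[c(x)]_-+z^T[c(x)]_+\le\varepsilon.$$

**Proof** This solution satisfies A2. Multiplying $\langle T(w),w-w^*\rangle\ge0$ by $M$ and applying Theorem 2.1, we obtain
$$c(x)^T(z-z^*)\ge-4R\|(L,h)\|\ge-\varepsilon/4.$$
On the other hand,
$$c(x)^T(z-z^*)=\Gamma-u^T[c(x)]_--c(x)^Tz^*\le\Gamma-\tfrac12u^T[c(x)]_-.$$
Hence $u^T[c(x)]_-\le10\varepsilon/16$. Also $\Gamma=z^T[c]_++(u-z)^T[c]_-$, so $z^T[c(x)]_+\le\varepsilon/16$. Adding these bounds to the first bound in (2.12) proves the claim. ∎

## 3 Rate of convergence

Strongly monotone variational inequalities were the motivating class in [1,2]. For them, restarting converts (2.13) into a bound on the distance to the solution.

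**Theorem 3.1** Assume A1–A3 and $p=0$, and let $F$ be strongly monotone with modulus $\sigma>0$. For $0<\epsilon_x<R$ put
$$J=\lceil\log_2(R/\epsilon_x)\rceil,\qquad X=\frac M{\sigma R\epsilon_x}.$$
Then $J$ successive runs of Algorithm 1.1 produce $x$ with $\|x-x^*\|\le\epsilon_x$. The total number of linear systems is
$$O\big((J+X^{2/5})\ln^3(\Lambda(2+X))\big).$$

**Proof** Let $x^{(0)}=x^0$. For $j=0,\dots,J-1$, run the algorithm from $x^{(j)}$ with radius $R_j=2^{-j}R$, constants $2^{-j}\ell_i$ and $M_j=2^{-j}M$, and accuracy $\varepsilon_j=\sigma R_j^2/2$. Call its output $x^{(j+1)}$.

Suppose $\|x^{(j)}-x^*\|\le R_j$. For $j\ge1$, the ball of radius $5R_j$ about $x^{(j)}$ lies within distance $R+6R_j\le4R$ of $x^0$. So A2 and A3 hold for run $j$, and its value of $\Lambda$ is at most an absolute multiple of the original one. By (1.2) and Theorem 2.1,
$$\sigma\|x^{(j+1)}-x^*\|^2\le4R_j\|L\|+\Gamma\le\tfrac5{16}\varepsilon_j\le\sigma R_{j+1}^2.$$
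This proves the accuracy claim by induction.

The ratios $M_j/\varepsilon_j=2^{j+1}M/(\sigma R^2)$ increase geometrically and are at most $2X$. Summing (2.13) gives the count. ∎

The exponent $2/5$ in Theorems 2.1 and 2.2 cannot be lowered by a deterministic method. A lower bound of this order is due to Chen et al. [8]; see also [7]. We include a short proof in our setting, by the standard resisting oracle argument.

**Theorem 3.2** Let $N\ge1$, $n=2N$ and $m=p=0$. Consider a deterministic method that evaluates $(F,F')$ at $N-1$ points and then outputs a point $x^N$. There is a map $F$ satisfying A1–A3 with $x^0=0$, $R=M=1$ and $\Lambda\le3$ for which
$$\|F(x^N)\|\ge\tfrac12N^{-5/2}.$$

**Proof** Put $b=N^{-3/2}$. Let $\varphi(s)$ equal $0$ for $s\le0$, $s^2/(2b)$ for $0\le s\le b$, and $s-b/2$ for $s\ge b$. For orthonormal vectors $e_1,\dots,e_N$ define
$$F(x)=b\Big(x-Nb\,e_1-\sum_{j=1}^{N-1}\varphi(e_j^Tx)\,e_{j+1}\Big).$$
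The sum is nonexpansive in $x$, so $F$ is monotone. Since $\varphi'$ is $(1/b)$-Lipschitz, $F'$ is 1-Lipschitz. Also $\|F(0)\|\le1$ and $\|F'(0)\|\le1$.

The point $\sum_js_je_j$ with $s_1=Nb$ and $s_{j+1}=\varphi(s_j)$ is a zero of $F$. Its coefficients lie in $[0,Nb]$, so its norm is at most $N^{3/2}b=1$.

When the method produces its $j$th point $x^j$, choose $e_j$ orthogonal to $x^1,\dots,x^j$ and to $e_1,\dots,e_{j-1}$. Because $\varphi(0)=\varphi'(0)=0$, the values $F(x^j)$ and $F'(x^j)$ depend only on $e_1,\dots,e_j$. The answers are therefore consistent with the final map.

We have $e_N^Tx^N=0$, and $s-\varphi(s)\le b/2$ for all $s$. Hence
$$\sum_{j=1}^Ne_j^TF(x^N)\le b\Big(\frac{(N-1)b}2-Nb\Big)\le-\frac{Nb^2}2.$$
It follows that $\|F(x^N)\|\ge\sqrt N\,b^2/2=N^{-5/2}/2$. ∎

## 4 Applications

Let $p=0$ and $F=\nabla f$ with $f$ convex, and put $f_u=f+u^T[c]_-$. A point $x^*$ minimizes $f_u$ exactly when it solves (0.2) with some $z^*$. The function $f-z^Tc$ is convex, has gradient $L$, and is at most $f_u$. So the output of Algorithm 1.1 satisfies
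$$f_u(x)=f(x)-z^Tc(x)+\Gamma\le f_u(x^*)+L^T(x-x^*)+\Gamma\le f_u(x^*)+\tfrac5{16}\varepsilon.\tag{4.1}$$

Consider the average hinge loss
$$V(x)=\frac1m\sum_{i=1}^m[b_i-a_i^Tx]_+,\qquad A=\frac1m\sum_{i=1}^m\|a_i\|,$$
with all $a_i\ne0$. This covers soft-margin support vector machines. It also covers least absolute deviations and quantile regression, whose losses are sums of two hinges.

**Corollary 4.1** The following bounds hold for all $m$ and $n$, with absolute constants. Each linear system has a matrix $\omega_0I+\sum_i\omega_ia_ia_i^T$ with positive weights $\omega_i$.

(a) For $0<\varepsilon\le AR$, an $\varepsilon$-minimizer of $V$ on $\|x\|\le R$ can be computed with
$$O\big((AR/\varepsilon)^{2/5}\ln^3(2AR/\varepsilon)\big)$$
linear systems.

(b) For $\sigma>0$ and $0<\varepsilon\le A^2/\sigma$, an $\varepsilon$-minimizer of $V(x)+\frac\sigma2\|x\|^2$ can be computed with
$$O\big((A^2/(\sigma\varepsilon))^{1/5}\ln^3(2A^2/(\sigma\varepsilon))\big)$$
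linear systems.

**Proof** Take $x^0=0$, $c_i(x)=a_i^Tx-b_i$, $u_i=1/m$ and $\ell_i=R\|a_i\|$.

(a) Let $f=0$. Add the constraint $c_{m+1}(x)=(R^2-\|x\|^2)/2$ with $u_{m+1}=A/R$ and $\ell_{m+1}=5R^2$. Then $M=6AR$ and $\Lambda=1$.

The function $V$ is $A$-Lipschitz, and $u_{m+1}[c_{m+1}(x)]_-\ge A[\|x\|-R]_+$. So the projection $\Pi$ onto the ball satisfies $V(\Pi x)=f_u(\Pi x)\le f_u(x)$. Hence $f_u$ has a minimizer in the ball, which gives A2. Apply Theorem 2.1 and (4.1), and project the output.

(b) Let $f=\frac\sigma2\|x\|^2$. The minimizer satisfies $\sigma x^*=\sum_iz_i^*a_i$. We may therefore take $R=A/\sigma$ and $M=A^2/\sigma$, and then $\Lambda=2$.

Apply Theorem 3.1 with $\epsilon_x=\sqrt{\varepsilon/(2\sigma)}$, so that $X=\sqrt{2A^2/(\sigma\varepsilon)}$ and $J=\lceil\log_2X\rceil$. The last run has accuracy $2\sigma R_J^2\le\varepsilon$, and (4.1) applies to it.

In both cases $W$ is a nonnegative multiple of $I$, so (2.11) has the stated form. ∎

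For comparison, ball acceleration [14] applied to a smoothed hinge loss solves problem (a) with $\tilde O((R\max_i\|a_i\|/\varepsilon)^{2/3})$ linear systems. Theorem 3.2 uses a nonlinear operator that is not a gradient. It therefore leaves open whether $2/5$ is optimal for the piecewise linear problems of this section.
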